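# Asymptotic equivalence of all sign modulations in sparse random CDMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse CDMA code consists of a topology, which says which users access which chips, and a modulation, which attaches a sign to each link. Raymond and Saad found numerically that random signs do no better than constant signs under optimal detection. We ask whether signs designed for the given topology can do better. Consider $K$ users sending equiprobable bits in Gaussian noise, at any fixed load and signal to noise ratio, on a random topology of mean chip connectivity $1\le L\le K/2$. We prove that with high probability all modulations have the same mutual information per user, to within $O([\log(K/L)]^{-1/4})$. This covers regular and irregular ensembles, and includes the metastable regime. For independent links, the effect of modulation vanishes if and only if $L/K\to0$. At fixed $L$ the users' minimum bit error rates also agree asymptotically, on average over users and over any bounded interval of signal to noise ratios.

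## I. Introduction

In Code Division Multiple Access (CDMA), $K$ users share $N$ chips, and the receiver separates them by their signature codes [1]. Sparse codes, in which each user accesses few chips, are attractive because they can be decoded by message passing. With synchronous chips, perfect power control and noise scaled to unit variance, the received signal is
$$y=Sb+\nu,\qquad S=as,\qquad a=\sqrt{\gamma/L}.\tag{1}$$
Here $b$ is uniform on $\{\pm1\}^K$, $\nu$ is standard Gaussian, and $s\in\{0,\pm1\}^{N\times K}$ is the code. The mean chip connectivity is $L$, and $\gamma$ is the signal to noise ratio ($2\mathcal Q$ in [2]). The load $\alpha=K/N$ is fixed, and the mean user connectivity is $C=L/\alpha$. We call the support $G$ of $s$ its *topology*, and call $s$ a *modulation* of $G$.

In the *Bernoulli ensemble* $\mathbb P_0$, each position $(\mu,k)$ belongs to $G$ independently with probability $p=L/K$. The *user regular* ensemble is $\mathbb P_0$ conditioned on every user having $C$ chips. The *fully regular* ensemble also requires every chip to have $L$ users. More generally, call an ensemble $\mathbb P$ *$M$-diffuse* if
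$$\mathbb P(G)\le e^{MNL}\,\mathbb P_0(G)\quad\text{for all }G.\tag{2}$$

All three ensembles are 3-diffuse. Indeed, a user has $C$ chips with probability $\binom NCp^C(1-p)^{N-C}\ge e^{-C}$, and $CK=NL$. Given user regularity there are at most $4^{NL}$ vectors of chip degrees. The constant vector is the most likely, since moving two degrees closer together replaces binomial coefficients by more central ones in the count of topologies.

Raymond and Saad [2] compared independent random signs with the unmodulated code, whose signs are all $+1$. The two sets of cavity equations agree under the ansatz that the field distribution is the same for both transmitted bits, which they tested numerically. We ask about all the other modulations. A designer who has seen $G$ can choose among $2^{|G|}$ of them, and signature design is useful in small systems [3]. Does any choice help in a large one?

### A. Overview of results

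Write $I(S)=I(b;y)$, in nats, so that $I(S)/N$ is the spectral efficiency. The most that modulation can change it is measured by
$$D(G)=\max_{s,s'}|I(as)-I(as')|,$$
where $s,s'$ range over all modulations of $G$.

**Theorem 1.** *Fix $\alpha,M,\gamma>0$. For every $M$-diffuse ensemble with $1\le L\le K/2$, with probability at least $1-2e^{-NL}$,*
$$\frac{D(G)}K\le\min\left\{\frac{c}{[\log(K/L)]^{1/4}},\ \frac{c'L}{(\log K)^{1/2}}\right\}.\tag{3}$$
*Here $c$ depends only on $\alpha,M,\gamma$, and $c'$ only on $\alpha,M$.*

Let $\mathrm{ber}_k(s)$ be the error probability of user $k$ under the minimum bit error rate detector. Let $f_K(\gamma)$ be the ensemble average of $I/K$ for the unmodulated code. These functions are concave and uniformly bounded, so every sequence of sizes has a subsequence along which they converge pointwise.

**Theorem 2.** *Fix $\alpha$, $L\ge1$ and one of the three ensembles. Along any sequence of sizes on which $f_K\to f$, and at every $\gamma>0$ where $f$ is differentiable,*
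$$\mathbb E\max_{s,s'}\frac1K\sum_k|\mathrm{ber}_k(s)-\mathrm{ber}_k(s')|\longrightarrow0.\tag{4}$$
*Along the full sequence of sizes, the integral of (4) over any bounded interval of $\gamma$ tends to zero.*

The excluded values of $\gamma$ are the first order transitions, of which there are at most countably many. Our last result shows that sparsity is needed.

**Theorem 3.** *Fix $\alpha,\gamma>0$. There are $c_1,c_2>0$ such that, in the Bernoulli ensemble with $K$ large and $1\le L\le K$,*
$$\mathbb ED(G)/K\ge c_1L/K-c_2L^{-1/2}.$$
*Hence in this ensemble $\mathbb ED(G)/K\to0$ if and only if $L/K\to0$.*

### B. Relation to earlier work

Sparse binary CDMA has been analysed by the replica method [4] and through belief propagation [5], [6]. On a tree, signs can be removed by flipping users and chips. Independence of the modulation therefore follows at fixed connectivity whenever a bit's posterior is determined by its neighbourhood. For Gaussian inputs the spectral efficiency is likewise local, being a function of the spectrum [7]. This reasoning fails for binary inputs in the metastable regime of [2], where the same tree supports both a good and a bad solution.

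The universality theorems [8], [9] compare matrices with independent centred entries. The cavity formulas of [10], [11] concern randomly drawn interactions, under symmetry and convexity hypotheses. None of these allows signs to depend on the topology. For eigenvalues, a related restriction on the large deviations of sparse matrices is due to Augeri [12].

Our proof has two steps. For any fixed code, the sign of a new link matters at only a few positions (Section II). If signs mattered on many links of $G$, one could therefore predict deleted links from the remaining ones, and a random topology does not allow this (Section III).

We use the known device of revealing a few bits to remove correlations [13], [14], [10]. Lemma 3 follows the idea of Barbier and Panchenko [15] that side observations turn concentration of the free energy into concentration of the field distribution. Their theorem assumes exchangeable spins and uses a perturbation that breaks spin-flip symmetry, so we prove a version for a single code. The count (11) resembles the fingerprint count in the container method [16].

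## II. Sensitivity of a fixed code to one sign

In this section $S$ is an arbitrary real matrix, $a>0$ is arbitrary, and constants $c$ depend at most on $\alpha$.

We allow the receiver *side information* $z=(z_k)$, obtained by passing each $b_k$ through its own independent channel with finitely many outputs. It is *symmetric*, with parameter $u\in[0,1]^K$, if $z_k=\pm b_k$ with probabilities $(1\pm u_k)/2$. Thus $u_k=0$ gives no information, and $u_k=1$ reveals the bit. Write
$$Y=(y,z),\qquad I(S)=I(b;Y),\qquad m_k=\mathbb E[b_k\mid Y].$$
For a position $e=(\mu,k)$, let $\Delta_eI(S)$ be the value of $I$ with entry $e$ set to $a$, minus its value with that entry set to $-a$. It does not depend on $S_e$.

### A. Smoothness and self-averaging

**Lemma 1.** *For every chip, $\sum_k(\partial_{\mu k}I)^2\le1$. The derivatives $\partial_e^2I$ and $\partial_e^3I$ are bounded by an absolute constant. Changing one column of $S$ changes $I$ by at most $\log2$.*

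*Proof.* For a candidate $\tau\in\{\pm1\}^K$ put $w=y-S\tau=\nu+S(b-\tau)$. Then $I=K\log2+\mathbb E\log P(b\mid Y)$, where
$$\log P(b\mid Y)=-\log\sum_\tau\frac{P(z\mid\tau)}{P(z\mid b)}\,e^{(|\nu|^2-|w|^2)/2}.\tag{5}$$
Let $\langle\cdot\rangle$ be the posterior average over $\tau$. By Bayes' rule, $(\tau,w)$ has under $\mathbb E\langle\cdot\rangle$ the law of $(b,\nu)$. Hence
$$\partial_{\mu k}I=\mathbb E\langle(b_k-\tau_k)w_\mu\rangle=\mathbb E[b_k\langle w_\mu\rangle].$$
The $b_k$ are orthonormal, so Bessel's inequality gives the first claim. The next two derivatives are at most $c\,\mathbb E\langle1+|w_\mu|^3\rangle$ in size, and $w_\mu$ is standard Gaussian. Finally,
$$I=I(b_k;Y)+I(b_{-k};Y\mid b_k),\tag{6}$$
and the last term does not depend on column $k$. ∎

By Taylor's formula,
$$|\Delta_eI(S)|\le2a|\partial_eI(S)|+\begin{cases}ca^3&\text{if }S_e=0,\\ ca^2&\text{if }|S_e|\le a.\end{cases}\tag{7}$$

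**Lemma 2.** *For any side information, $\operatorname{Var}\log P(b\mid Y)\le2K+N$.*

*Proof.* Apply the Efron–Stein inequality [17] to the independent variables $(b_k,z_k)$ and $\nu_\mu$. We have
$$\log P(b\mid Y)=\log P(b_k\mid Y)+\log P(b_{-k}\mid b_k,Y).$$
The last term is the log posterior in the system without user $k$, so it does not involve $(b_k,z_k)$. This pair therefore contributes at most $\mathbb E\log^2P(b_k\mid Y)\le2\max_{0<x\le1}x\log^2x<2$.

The derivative of (5) in $\nu_\mu$ is $\mathbb E[\nu_\mu\mid Y]-\nu_\mu$. By the Gaussian Poincaré inequality, each $\nu_\mu$ contributes at most 1. ∎

### B. Symmetry of the cavity fields

For a binary input channel $V$, let $i_V(m)$ be its mutual information when the input has mean $m$. Put $o_V(m)=i_V(m)-i_V(-m)$. For a set $T$ of users define the total correlation
$$\mathrm{TC}(T)=\sum_{k\in T}H(b_k\mid Y)-H(b_T\mid Y),$$
which increases with $T$.

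Suppose each bit in $T$ is observed once more through a finite channel $V$, with outputs $z'$. Put $\iota=\log P(b\mid Y,z')-\log P(b\mid Y)$, so that $\mathbb E\iota=I(b;z'\mid Y)$. Then
$$\sum_{k\in T}i_V(m_k)=\mathbb E[\iota\mid Y]+\kappa,\qquad\kappa\ge0,\qquad\mathbb E\kappa\le\mathrm{TC}(T).\tag{8}$$
Indeed, $\kappa$ is the relative entropy of the law of $z'$ given $Y$ from the product of its marginals. The last inequality is data processing.

The next lemma takes the place of the symmetry ansatz of [2].

**Lemma 3.** *Let the side information be symmetric. Let $U$ be a set of at least $t$ users, let $\theta$ be the mean of $\mathrm{TC}(T)$ over its $t$-element subsets, and put $\eta=(\sqrt K+\theta)/t$. For every $J\subseteq U$ and every channel $V$, which may depend on $Y$,*
$$\mathbb E\Big|\sum_{k\in J}o_V(m_k)\Big|\le cK\eta^{1/3}.$$

*Proof.* We may assume $\eta\le1$. First let $V$ be fixed and finite, and put $X_T=\sum_{k\in T\cap J}i_V(m_k)$. Apply (8) to $T\cap J$, and Lemma 2 to both terms of $\iota$. This gives
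$$\mathbb E|X_T-\mathbb EX_T|\le2\sqrt{2K+N}+2\,\mathrm{TC}(T).$$
The mean of $X_T$ over $T$ is $tX_U/|U|$, so $\mathbb E|X_U-\mathbb EX_U|\le cK\eta$. Since $(b,Y)$ and $(-b,-Y)$ have the same law, so do the vectors $m$ and $-m$. Therefore
$$\mathbb E\Big|\sum_{k\in J}o_V(m_k)\Big|\le cK\eta.\tag{9}$$

We now reduce all channels to a one-parameter family. Let $V$ have output densities $V_\pm$, and let $\rho$ be the law of $x=(V_+-V_-)/(V_++V_-)$ under uniform input. It has mean zero, and every mean zero law on $[-1,1]$ arises in this way. With $\Lambda(x)=x\log x$,
$$i_V(m)=\int\Big[\tfrac{1+m}2\Lambda(1+x)+\tfrac{1-m}2\Lambda(1-x)-\Lambda(1+xm)\Big]\rho(dx).$$
Put $\psi(x)=\Lambda(1+x)-\Lambda(1-x)$. Since $\rho$ has mean zero, $o_V(m)=\int g(x,m)\rho(dx)$ with
$$g(x,m)=m\psi(x)-\psi(xm)-x\,[m\psi(1)-\psi(m)].$$
This function is odd in $x$ and vanishes at $x=\pm1$. It is Hölder continuous in $x$ with exponent $1/2$, uniformly in $m$, because $\psi'(x)=2+\log(1-x^2)$ is square integrable.

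For $x\in[0,1]$, take $\rho$ with mass $1/(1+x)$ at $x$ and the rest at $-1$. Then $o_V=g(x,\cdot)/(1+x)$, so (9) holds with $g(x,\cdot)$ in place of $o_V$. A grid of mesh $1/j$ gives
$$\mathbb E\sup_{|x|\le1}\Big|\sum_{k\in J}g(x,m_k)\Big|\le cK(j\eta+j^{-1/2}).$$
The supremum bounds $|\sum_{k\in J}o_V(m_k)|$ for all channels at once. Take $j=\lceil\eta^{-2/3}\rceil$. ∎

### C. Positions at which a sign matters

Put $n=\lceil K^{5/6}\rceil$ and $t=\lceil K^{2/3}\rceil$, and let $K$ be large enough that $n+t\le K$. Take a uniformly random ordering $k_1,k_2,\dots$ of the users, and an independent uniform $r\in\{0,\dots,n-1\}$. Set $R=\{k_1,\dots,k_r\}$ and
$$F(S)=\mathbb E_R\,I(b;y,z,b_R).$$
Then $0\le F-I\le n$. Lemma 1 and (7) hold for $F$ by averaging.

**Proposition 4.** *For every $S$, every $a$ and any symmetric side information,*
$$\frac1{NK}\sum_{e:\,S_e=0}|\Delta_eF(S)|\le cK^{-1/18}.$$

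*Proof.* Fix $R$ and a chip $\mu$. In this proof $Y=(y_{-\mu},z,b_R)$, and $m_k$ refers to this $Y$. If $S_{\mu k}=0$, then by (6) the contribution of $R$ to $\Delta_{\mu k}F$ is
$$H(b_k\mid Y,y_\mu-ab_k)-H(b_k\mid Y,y_\mu+ab_k).\tag{10}$$
This is zero for $k\in R$.

Replace $y_\mu$ by a variable $W$ which has the same law given $Y$, but is conditionally independent of $b$. Then (10) becomes $\mathbb E\,o_V(m_k)$, where $V$ is the channel $\pm1\mapsto W\pm a$. This channel depends on $Y$ but not on $k$.

*The replacement error.* If two joint laws of a bit and an observation are at total variation distance $\epsilon$, their conditional entropies differ by at most $c\sqrt\epsilon$. To see this for $\epsilon\le1/2$, take the posterior $\pi$ of one law and use $(1-\epsilon)\pi+\epsilon/2$ as a predictor for the other. Its logarithmic loss is at most $\log(2/\epsilon)$, so the difference is at most $-\log(1-\epsilon)+\epsilon\log(2/\epsilon)$. For $\epsilon>1/2$ the claim is trivial.

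By Pinsker's inequality the replacement therefore costs at most $c\,I(b_k;y_\mu\mid Y)^{1/4}$. The chain rule along $k_1,\dots,k_n$ gives
$$\mathbb E_R\sum_\mu\sum_{k\notin R}I(b_k;y_\mu\mid Y)\le\frac Kn\sum_\mu I(b;y_\mu\mid y_{-\mu},z)\le\frac Kn\sum_\mu I(b;y_\mu\mid y_{<\mu},z)\le\frac{K^2}n.$$
The middle inequality uses independence of the observations given $b$. By Jensen's inequality the mean error per position is at most $cn^{-1/4}$.

*The main term.* Apply Lemma 3 to the system without chip $\mu$, with $U=R^c$. Take $J$ to be first the users in $U$ with $\mathbb E\,o_V(m_k)>0$, and then the others. This gives
$$\sum_{k\notin R}|\mathbb E\,o_V(m_k)|\le cK\eta^{1/3}.$$
Let $h_j$ be the mean over orderings of $H(b_{k_{j+1}}\mid y_{-\mu},z,b_{k_1},\dots,b_{k_j})$. This sequence is nonincreasing and lies in $[0,\log2]$. Hence
$$\mathbb E_R\,\theta=\frac1n\sum_{r<n}\sum_{i<t}(h_r-h_{r+i})\le\frac{t^2}n.$$
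So $\mathbb E_R\,\eta\le\sqrt K/t+t/n\le cK^{-1/6}$, and Jensen's inequality completes the proof. ∎

## III. Equivalence of modulations

### A. Spectral efficiency

We prove Theorem 1 in the presence of any fixed symmetric side information, with constants independent of it and with failure probability at most $2^{1-K}e^{-NL}$. The extra strength is needed for Theorem 2. Put $\ell=\log(1/p)$. Since $D\le K$, we may assume that $K$ is large and, for the first bound, that $\ell\ge1$.

*Few positions are sensitive.* Lemma 1, (7) and Proposition 4 give, for every code $s$,
$$\frac1{NK}\sum_{e:\,s_e=0}|\Delta_eF(as)|\le\frac cL\min\{LK^{-1/18},\ p^{1/2}+L^{-1/2}\}\le\frac{c_0\,p^{1/54}}L.$$
For the last step use the first term if $L\le K^{1/27}$ and the second otherwise, together with $p\ge1/K$.

Put $q=p^{1/108}$ and $\omega=c_0q/L$. Call a position $e$ *sensitive* for $s$ if $|\Delta_eF(as)|>\omega$. Let $B(s)$ be the set of sensitive positions outside the support of $s$. By Markov's inequality, $|B(s)|\le qNK$.

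*Deleted links cannot be predicted.* Define
$$\Xi(G)=\sum_{s:\ \operatorname{supp}s\subseteq G}q^{-|G\cap B(s)|}.$$
The set $B(s)$ is determined by $s$ and is disjoint from its support. Under $\mathbb P_0$, therefore,
$$\mathbb E_0\,\Xi\le\sum_sp^{|\operatorname{supp}s|}(1+p/q)^{qNK}\le(1+2p)^{NK}e^{pNK}\le e^{3NL}.\tag{11}$$
Put $M'=M+\alpha+4$. By (2) and Markov's inequality, $\Xi(G)\le e^{M'NL}$ outside an event of probability at most $2^{-K}e^{-NL}$. Fix such a $G$. The sum has $3^{|G|}$ terms, each at least 1, so
$$|G|\le M'NL,\qquad|G\cap B(s)|\le\frac{M'NL}{\log(1/q)}\quad\text{whenever }\operatorname{supp}s\subseteq G.\tag{12}$$

*Interpolation.* Let $s,s'$ be any two modulations of $G$, and let $0<\delta\le1$. For $\lambda\in[0,1]$ form a random code $X_\lambda$ with independent entries, zero outside $G$. At $e\in G$ its entry is $0$, $s_e$ or $s'_e$, with probabilities $\delta$, $(1-\delta)(1-\lambda)$ and $(1-\delta)\lambda$. Then
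$$\Big|\frac d{d\lambda}\mathbb EF(aX_\lambda)\Big|\le\mathbb E\sum_{e\in G}|\Delta_eF(aX_\lambda)|.\tag{13}$$
Whether $e$ is sensitive does not depend on the entry at $e$. Hence $\Pr(e\in B(X_\lambda))=\delta\Pr(e\text{ is sensitive})$ for $e\in G$. By (12),
$$\mathbb E\,\#\{e\in G\text{ sensitive for }X_\lambda\}\le\frac{M'NL}{\delta\log(1/q)}.\tag{14}$$

Lemma 1 and (7) also give $\sum_{e\in G}(\Delta_eF)^2\le8a^2N+ca^4|G|\le cN/L$. Using Cauchy–Schwarz on the sensitive links, we bound (13) by
$$\omega|G|+c\Big(\frac{NL}{\delta\ell}\Big)^{1/2}\Big(\frac NL\Big)^{1/2}\le cN\big(q+(\delta\ell)^{-1/2}\big).$$

By Lemma 1, $F$ is $\sqrt N$-Lipschitz in the Frobenius norm. So $|\mathbb EF(aX_0)-F(as)|\le a\sqrt{N\delta|G|}\le cN\sqrt\delta$, and likewise for $X_1$ and $s'$. Altogether
$$D(G)\le cN\big(q+(\delta\ell)^{-1/2}+\sqrt\delta\big)+n.$$
The choice $\delta=\ell^{-1/2}$ gives the first bound in (3).

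*The bound uniform in $\gamma$.* Take instead $q=K^{-1/36}$ and $\omega=cq$, with $c$ from Proposition 4. Again $|B(s)|\le qNK$, so (12) and (14) hold outside a second event with the same probability bound. Changing one entry changes $F$ by at most $\log2$. Using this both for sensitive and for deleted links,
$$D(G)\le c'NL\Big(q+\frac1{\delta\log K}+\delta\Big)+n.$$
Take $\delta=(\log K)^{-1/2}$. This proves Theorem 1. ∎

A logarithmic rate cannot be avoided for general diffuse ensembles. Fix $L$, and condition $\mathbb P_0$ on $j=\lfloor K/\log K\rfloor$ prescribed disjoint $2\times2$ blocks being complete and isolated. This event has probability at least $p^{4j}(1-p)^{NK}\ge e^{-(4\alpha+2)NL}$. In each block orthogonal columns attain the single-user bound and equal columns do not. So $D(G)\ge cK/\log K$ for some $c>0$.

### B. Bit error rates

We now prove Theorem 2. For a modulation $s$ and no side information, let $h_j(s)$ be the mean over orderings of $H(b_{k_{j+1}}\mid y,b_{k_1},\dots,b_{k_j})$. Now take $t=\lfloor\epsilon K\rfloor$. Then $h_0-h_t$ is the mean of $I(b_k;b_T\mid y)$ over $|T|=t$ and $k\notin T$. We first show that
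$$\lim_{\epsilon\to0}\limsup_K\ \mathbb E\max_s\,[h_0(s)-h_t(s)]=0.\tag{15}$$

*Revealing a few bits hardly changes the chip estimates.* Put $\hat y=\mathbb E[Sb\mid y]$, $\hat y^T=\mathbb E[Sb\mid y,b_T]$ and $I_T=I(b;y,b_T)$. The I-MMSE identity [18] gives
$$\frac{dI_T}{d\gamma}=\frac1{2\gamma}\mathbb E|Sb-\hat y^T|^2,$$
and shows that $I_T$ is concave in $\gamma$. The same holds for $I=I_\emptyset$, and $0\le I_T-I\le t$. For $0<\xi<\gamma$ it follows that
$$\mathbb E|\hat y^T-\hat y|^2=2\gamma(I'-I_T')\le\frac{2\gamma}\xi\big[2I(\gamma)-I(\gamma-\xi)-I(\gamma+\xi)+t\big].$$
Apply Theorem 1 at the three signal to noise ratios, to replace $s$ by the unmodulated code. Take $\xi=\sqrt\epsilon$. Since $f$ is differentiable at $\gamma$,
$$\lim_{\epsilon\to0}\limsup_K\ \frac1K\,\mathbb E_G\max_{s,\,|T|=t}\mathbb E|\hat y^T-\hat y|^2=0.\tag{16}$$

*From chips to bits.* Call a user *light* if it and all its chips have degree at most $d$. We claim that for each $\zeta>0$ there is $A=A(\zeta,d,a)$ such that, for every light $k\notin T$,
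$$I(b_k;b_T\mid y)\le\zeta+A\sum_{\mu\in\partial k}\mathbb E(\hat y^T_\mu-\hat y_\mu)^2,\tag{17}$$
where $\partial k$ is the set of chips of $k$.

On these chips write $y_{\partial k}=\sigma b_k+v+\nu_{\partial k}$. Here $\sigma$ is the user's signature, and the interference $v$ lies in the finite set $(a\{-d,\dots,d\})^{\partial k}$. Let $\rho$ be the law of $v$ given the other chips, and $\rho'$ its law given also $b_T$. The pair $(b_k,\nu_{\partial k})$ is independent of $v$ and these data jointly. So the corresponding densities $\phi,\phi'$ of $y_{\partial k}$ are the convolutions of $\rho,\rho'$ with the law of $\sigma b_k+\nu_{\partial k}$.

Differentiating the Gaussian density gives $\hat y_{\partial k}=y_{\partial k}+\nabla\log\phi$, and similarly for $\hat y^T$. The sum in (17) is therefore $\mathbb E\,\Phi(\rho,\rho')$, where
$$\Phi(\rho,\rho')=\int\phi'\,|\nabla\log\phi'-\nabla\log\phi|^2.$$
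This is continuous on the compact set of pairs of laws, since the difference of gradients is bounded. It vanishes only if $\phi=\phi'$. That forces $\rho=\rho'$, because the characteristic function of $\sigma b_k+\nu_{\partial k}$ is nonzero almost everywhere.

The left side of (17) is $\mathbb E[\mathsf h(\rho)-\mathsf h(\rho')]$, where $\mathsf h(\rho)$ is the entropy of $b_k$ given $y_{\partial k}$ when $v\sim\rho$. This function is also continuous. By compactness, $\mathsf h(\rho)-\mathsf h(\rho')\le\zeta+A\Phi(\rho,\rho')$ for some $A$. There are finitely many possible $\sigma$, so (17) follows.

Average (17) over $T$ and $k$. Each chip is counted at most $d$ times. In the three ensembles, degrees are constant or binomial with bounded mean. The expected fraction of users that are not light thus tends to zero as $d\to\infty$, uniformly in $K$. Use (16), then let $\zeta\to0$ and $d\to\infty$. This proves (15).

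*Comparing two modulations.* Fix $u\in(0,1)$, and let $i_u$ be $i_V$ for the binary symmetric channel with parameter $u$. Let $D^*$ be the largest value of $D(G)$ over the $2^K$ side information parameters in $\{0,u\}^K$. By Section III-A and a union bound, $\mathbb ED^*=o(K)$.

For any set $J$ of users, apply (8) to $T\cap J$, take expectations, and average over $|T|=t$. The mean information gained by observing $T\cap J$ is $(t/K)\sum_{k\in J}\mathbb E\,i_u(m_k)$, less an error between $0$ and
$$\mathbb E_T\mathrm{TC}(T)=\sum_{i<t}(h_0-h_i)\le t(h_0-h_t).$$
The gains for $s$ and $s'$ differ by at most $2D^*$. Let $m'$ denote the posterior means for $s'$. Choosing $J$ according to the sign of each summand below gives
$$\frac1K\sum_k|\mathbb E\,i_u(m_k)-\mathbb E\,i_u(m'_k)|\le\frac{4D^*}t+2\max_s[h_0(s)-h_t(s)].$$
By (15), the expected maximum of the left side over $s,s'$ tends to zero.

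The same then holds for every function in the uniformly closed span of the constants and the $i_u$. Since
$$i_u(m)=\sum_{j\ge1}\frac{u^{2j}(1-m^{2j})}{2j(2j-1)},$$
this span contains every even power of $m$, and hence $|m|$. As $\mathrm{ber}_k=(1-\mathbb E|m_k|)/2$, we obtain (4).

A concave function is differentiable almost everywhere. By dominated convergence, every sequence of sizes therefore has a subsequence along which the integral of (4) tends to zero. This proves Theorem 2. ∎

### C. Failure of equivalence at positive density

Theorem 3 holds because the unmodulated code spends a fraction $p$ of its power on the single number $\sum_kb_k$.

Let $\bar I(\gamma)$ be the mean information for a matrix of independent $\mathcal N(0,\gamma/K)$ entries. With random signs, the entries of $S$ in the Bernoulli ensemble are independent and centred. They have variance $\gamma/K$ and third absolute moment $pa^3$. Replace them by Gaussians one at a time, as in [9]. By the third derivative bound in Lemma 1, the mean information is $\bar I(\gamma)+O(KL^{-1/2})$.

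For the unmodulated code, subtract $ap$ from every entry. The old and new signals determine each other given $\sum_kb_k$, so $I$ changes by at most $\log(K+1)$. The new entries are centred, with variance $(1-p)\gamma/K$ and third absolute moment at most $pa^3$. The same replacement gives
$$\mathbb ED(G)\ge\bar I(\gamma)-\bar I((1-p)\gamma)-c_2KL^{-1/2}.\tag{18}$$

It remains to show that $\bar I$ has slope of order $K$. Revealing all other bits leaves each user a scalar channel of mean signal to noise ratio $\gamma/\alpha$. Since $H(b\mid y)\ge\sum_kH(b_k\mid y,b_{-k})$, we get $K\log2-\bar I(\gamma)\ge c_3K$ with $c_3>0$.

At a larger ratio $\Gamma$, apply $\log\sum x_\tau\le2\log\sum\sqrt{x_\tau}$ and Jensen's inequality to (5). A candidate at Hamming distance $j$ from $b$ contributes $\mathbb Ee^{-|S(b-\tau)|^2/8}=(1+\Gamma j/K)^{-N/2}$. Hence
$$\log2-\frac{\bar I(\Gamma)}K\le\frac2K\log\sum_j\binom Kj\Big(1+\frac{\Gamma j}K\Big)^{-N/2}\le\max_{0\le x\le1}\Big[2H_2(x)-\frac{\log(1+\Gamma x)}\alpha\Big]+o(1),$$
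where $H_2$ is the binary entropy. The maximum tends to zero as $\Gamma\to\infty$. So we can fix $\Gamma>\gamma$ with $\bar I(\Gamma)-\bar I(\gamma)\ge c_3K/2$ for large $K$. Concavity gives
$$\bar I(\gamma)-\bar I((1-p)\gamma)\ge p\gamma\,\frac{\bar I(\Gamma)-\bar I(\gamma)}{\Gamma-\gamma}\ge c_1pK.$$
With (18) this is the inequality of Theorem 3, and it shows that $L/K\to0$ is necessary. Sufficiency is Theorem 1. ∎

## IV. Conclusion

The equivalence observed in [2] between two ensembles extends to every modulation of a typical sparse topology. This includes signs chosen with full knowledge of the topology and the noise level. The proof does not need to identify the dominant solution of the cavity equations, so it is unaffected by metastability.

The results concern equiprobable bits, equal amplitudes and a detector matched to the channel. They leave room for gains at finite size, or from amplitudes and complex phases. Whether the equivalence survives for maximum likelihood or mismatched detectors, which [2] doubts, is not settled here. Nor is the true order of $D(G)$ in the three standard ensembles.
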